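# The Sharp Noise Threshold of Jointly Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In jointly sparse blind deconvolution (JSBD), $L$ signals of length $N$ with a common support of size $K$ are convolved with one unknown kernel and observed in noise. Existing recovery guarantees rely on inverting the kernel and do not say how much noise the problem can tolerate. We determine this limit, including its constant. For a random support, Gaussian coefficients, $L\gg\log N$ and $K\ll N/\log N$, the best worst-case support recovery changes from guessing to asymptotically perfect at signal-to-noise ratio $\sqrt{K/(NL)}$. The condition number plays no role. The threshold is attained for all kernels with bounded peak-to-average spectral power and shift coherence bounded away from one, including kernels that vanish on most of the spectrum. Recovery is exact when $K\ll\sqrt N$. When $KL\ll N$, it occurs at noise levels where the kernel cannot be estimated even with the true signals in hand. For fixed $K$, a polynomial-time singular-value search attains the threshold. For moderately growing $K$, a low-degree lower bound and a matching algorithm indicate that efficient recovery costs a further factor $\sqrt K$.

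## 1 Introduction

One convolution does not determine its two factors. JSBD makes the factorization possible by passing several signals with the same sparse support through the same kernel:

$$y_\ell=g\circledast X_{:,\ell}+W_{:,\ell},\qquad \ell=1,\dots,L. \tag{1}$$

Here $\circledast$ is circular convolution on $\mathbb Z_N$, and $Y=[y_1,\dots,y_L]$. The rows of $X\in\mathbb C^{N\times L}$ vanish outside a uniformly random $K$-subset $S\subset\mathbb Z_N$. The active entries are independent $\mathcal{CN}(0,1)$, and the noise entries are independent $\mathcal{CN}(0,\sigma^2)$. The signal-to-noise ratio (SNR) and its normalized form are

$$\mathrm{SNR}=\frac{K\|g\|_2^2}{N\sigma^2},\qquad \lambda=\mathrm{SNR}\,\sqrt{NL/K}. \tag{2}$$

Since the kernel can absorb a shift, we score an estimated $K$-set $T$ by

$$\mathrm{ov}(S,T)=\max_\tau\ |T\cap(S+\tau)|/K. \tag{3}$$

Every guess scores at least $1/K$. *Exact recovery* means $\mathrm{ov}=1$.

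The JSBD method of Wang et al. (2026) searches for an inverse filter, so weak kernel frequencies amplify its noise. The Quotient-Informed Recovery Network (QuIR; Anonymous, 2026) estimates support structure before any inversion. It succeeds empirically at negative SNR in decibels and at very large condition numbers $\kappa(g)=\max_k|\widehat g[k]|/\min_k|\widehat g[k]|$. Its guarantees, however, are conditional on the accuracy of a trained network. This leaves the underlying questions open. How low can the SNR go for any method? Does that limit depend on $\kappa(g)$? Is the support really easier to find than the kernel?

We answer these questions for the class $\mathcal G(B,\mu)$ of nonzero kernels satisfying

$$\max_k|\widehat g[k]|^2\le B\|g\|_2^2,\qquad \max_{t\ne0}|\langle g,g[\cdot-t]\rangle|\le\mu\|g\|_2^2. \tag{4}$$

The constants $B\ge1$ and $\mu<1$ are arbitrary, and $\widehat g$ is the unnormalized discrete Fourier transform (DFT). There is no lower bound on $|\widehat g|$, so $\kappa(g)=\infty$ is allowed. We work in the regime

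$$N\to\infty,\qquad K\ge2,\qquad L/\log N\to\infty,\qquad (K\log N)/N\to0, \tag{5}$$

which allows $L\ll K$. The limit turns out to be exactly $\lambda=1$.

The estimator that attains it uses a deliberately mismatched likelihood, which assumes a normalized SNR slightly above $1/\lambda$. When $\lambda>1$, this value is below one, so the response to noise can be controlled by a second moment. Its product with $\lambda$ is just above one, so only supports close to a shift of $S$ receive exponentially large weight.

**Contributions.** First, we prove that support recovery has an all-or-nothing transition at $\lambda=1$ throughout (5). The estimator is uniform over $\mathcal G(B,\mu)$, while the converse already holds at $\kappa(g)=1$. Second, we exhibit an SNR range in which the support is recovered exactly although no estimate correlates with the kernel. Third, we attain the threshold in polynomial time for fixed $K$. For growing $K$, we prove that low-degree polynomials fail to estimate the regression target of QuIR below $\lambda\approx\sqrt K$, and we give an efficient method that succeeds above this level.

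**Related work.** Li et al. (2017) give identifiability conditions for noiseless JSBD, and Wang et al. (2026) analyze a Riemannian method for the noiseless model with an invertible kernel. For independent supports, inverse-filter guarantees use a number of channels polynomial in $N$ and $\kappa(g)$ (Li and Bresler, 2019; Qu et al., 2020; Shi and Chi, 2021). Noise bounds are known for random subspaces or dictionaries (Lee et al., 2018; Li et al., 2019). We know of no earlier sharp noise threshold for JSBD. The idea of estimating the support from Fourier-row statistics before the kernel, and the final row-energy readout, are taken from QuIR.

Our threshold has the form of the spiked-matrix transition (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012) for an $N\times KL$ matrix. Here that matrix contains only $NL$ independent noise variables and must be selected among $\binom NK$ candidates. Lagged data matrices of this kind go back to subspace identification (Moulines et al., 1995). Related spectral results include Loubaton (2016), Rosuel et al. (2021) and Bandeira et al. (2024), and our moment comparison follows an idea of Haagerup and Thorbjørnsen (1999). The converse uses the conditioned second-moment method (Banks et al., 2018; Perry et al., 2018). All-or-nothing transitions are known in other sparse models (Niles-Weed and Zadik, 2020). The reciprocal relation between true and assumed SNR appears in spherical spin glasses and mismatched rank-one estimation (Kosterlitz et al., 1976; Pourkamali and Macris, 2021). Reverse hypercontractivity has been used for information-theoretic converses (Liu et al., 2020), whereas we use it to prove recovery. The low-degree bound uses the framework of Schramm and Wein (2022).

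## 2 TLR: Tempered-Likelihood Recovery

Put $\omega=e^{2\pi i/N}$ and $M=KL$. For a matrix $V$ with rows $v_n\in\mathbb C^L$, write $\widehat v_k=\sum_n\omega^{-kn}v_n$. Dividing the Fourier rows of $Y$ by $\sigma\sqrt N$ gives

$$r_k=\gamma_k\widehat x_k+w_k,\qquad \gamma=\frac{\widehat g}{\sigma\sqrt N},\qquad \theta^2:=M\|\gamma\|^2=NL\cdot\mathrm{SNR}=\lambda\sqrt{NM}, \tag{6}$$

with independent $w_k\sim\mathcal{CN}(0,I_L)$.

TLR receives $K$, $\sigma$, the SNR, and constants $B$, $\mu$ and $\varepsilon\in(0,1)$. It holds out $\lceil\varepsilon L/4\rceil$ channels for Stage III. In Stages I and II, the symbols $L,M,\theta,\lambda$ refer to the remaining channels.

### 2.1 Stage I: Kernel-marginalized likelihood

Suppose the signal were $V$ and the gains $\gamma_k$ were independent $\mathcal{CN}(0,\beta)$. The likelihood ratio against pure noise would be

$$\mathcal L(V)=\prod_k\frac1{1+\beta\|\widehat v_k\|^2}\exp\left(\frac{\beta|\widehat v_k^Hr_k|^2}{1+\beta\|\widehat v_k\|^2}\right). \tag{7}$$

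This expression uses only the matrices $r_kr_k^H$, that is, the row projectors and row powers from which QuIR builds its features. The Gaussian law is a device and is not assumed of the true kernel. We set

$$\beta=(1+\delta)/\theta^2,\qquad \delta=10^{-6}\varepsilon(1-\mu)^3/B^2. \tag{8}$$

A relative error $o(1)$ in the supplied SNR changes $\delta$ by $o(1)$ and does not affect the analysis.

### 2.2 Stage II: Sampling a sparse candidate

Let $\pi_T$ be the standard complex Gaussian law on matrices with row support $T$. Call $V$ *flat* if $\max_k\|\widehat v_k\|^2\le2M$. Draw one matrix $V$ from the probability measure

$$\Xi^{-1}\sum_{|T|=K}\mathbf 1\{V\text{ flat}\}\,\mathcal L(V)\,d\pi_T(V), \tag{9}$$

where $\Xi$ is the normalizing constant. We do not claim that this step is computationally efficient.

### 2.3 Stage III: Matched-filter readout

Form a filter from the candidate and apply it to the held-out Fourier rows $r'_k$:

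$$f[k]=\frac{\widehat v_k^Hr_k}{1+\beta\|\widehat v_k\|^2},\qquad \widehat e[n]=\Big\|\sum_k\omega^{kn}\overline{f[k]}\,r'_k\Big\|^2. \tag{10}$$

The output $\widehat S$ consists of the $K$ positions with largest $\widehat e[n]$. No step divides by a kernel estimate.

## 3 Recovery Analysis

We first locate the threshold, then compare support and kernel recovery, and finally turn to computation. We write w.h.p. for "with probability tending to one." A *random all-pass kernel* has constant $|\widehat g[k]|$ and independent uniform phases. It has $\kappa(g)=1$ and lies in every class $\mathcal G(B,\mu)$.

**The threshold.**

**Theorem 1 (Sharp noise threshold).** *Fix $\varepsilon\in(0,1)$, $B\ge1$ and $\mu\in[0,1)$, and assume (5).*

*(a) If $\lambda\ge1+\varepsilon$, then TLR achieves $\mathrm{ov}(S,\widehat S)=1-o(1)$ w.h.p., uniformly over $g\in\mathcal G(B,\mu)$. Recovery is exact w.h.p. if $K=o(\sqrt N)$, or if $g\in\mathcal G(B,\mu_N)$ with $\mu_N^2\log N\to0$.*

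*(b) If $\lambda\le1-\varepsilon$ and $g$ is a random all-pass kernel, then every estimator has $\mathrm{ov}(S,\widehat S)\le1/K+o(1)$ w.h.p. When $KL=o(N)$, the same holds if the magnitudes $|\widehat g[k]|$ are instead i.i.d. from any fixed bounded law, with $\mathbb E\|g\|_2^2$ used in (2).*

Thus a perfectly conditioned kernel is already least favorable in $\mathcal G(B,\mu)$, and ill-conditioning costs nothing at leading order. The proofs are in Sections B and C.1.

**Support recovery without kernel recovery.**

**Proposition 1 (The kernel cannot be estimated).** *Let $g\in\mathcal G(B,\mu)$ have fixed Fourier magnitudes and independent uniform phases. If $L\cdot\mathrm{SNR}\to0$, then every unit vector $\widetilde g$ computed from $Y$ and $X$ satisfies $\max_t|\langle\widetilde g,g[\cdot-t]\rangle|=o(\|g\|_2)$ w.h.p.*

The range $(1+\varepsilon)\sqrt{K/(NL)}\le\mathrm{SNR}\ll1/L$ is nonempty when $KL=o(N)$. In this range the support can be found although the kernel cannot.

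**Necessity of the side conditions.**

**Proposition 2 (Channel count and exactness).** *In each of the following cases, every estimator fails to achieve exact recovery w.h.p.*

*(a) $L=o(\log N)$, $2\le K\le\sqrt N$, $\lambda$ is bounded, and $g$ is random all-pass.*

*(b) $4\mid N$, $\sqrt N\ll K\ll N$, and $\widehat g$ is the indicator of $\{k\equiv0,1 \bmod 4\}$. Here $L$ and the SNR are arbitrary, and $g\in\mathcal G(2,2^{-1/2})$.*

So the scale $\log N$ for the channel count and the scale $\sqrt N$ for uniform exact recovery are both correct. Section C.2 proves both propositions.

**Polynomial time for fixed sparsity.** For a candidate $T$, define the $N\times M$ matrix

$$U_T[k,(n,\ell)]=\omega^{kn}r_k[\ell],\qquad n\in T. \tag{11}$$

**Theorem 2 (Singular-value search).** *Fix $K\ge2$. Assume $L/\log N\to\infty$ and $\lambda\ge1+\varepsilon$. Uniformly over $g\in\mathcal G(B,\mu)$, w.h.p. every maximizer of $\|U_T\|$ over $|T|=K$ is a shift of $S$.*

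The search computes at most $N^{K-1}$ operator norms and needs neither $\sigma$ nor the SNR. Up to conjugation and scale, $U_T$ is the matrix in the low-rank form of QuIR's inverse solve with the row-power normalization removed. The proof is in Section D.

**A computational gap for growing sparsity.** Let $c_S[t]$ count the ordered pairs of active locations with difference $t$. QuIR trains its network to predict $c_S/K$.

**Theorem 3 (Low-degree barrier and matching algorithm).**

*(a) Let $g$ be random all-pass. Draw the $2\le K\le\sqrt N$ active locations independently and uniformly, adding coefficients at repeated locations. There is an absolute constant $C_0$ such that, if $D\ge2$ and $\lambda^2\le K/D^{C_0}$, every real polynomial $F$ of degree at most $D$ in $(\Re Y,\Im Y)$ satisfies*

$$\mathbb E(F-c_S[t])^2\ge(1-4K^2/N)\,\mathbb E\,c_S[t]^2,\qquad t\ne0.$$

*(b) Assume (5), $K=o(N^{1/12})$, $L\le N$ and $\lambda^2/K\to\infty$. A polynomial-time algorithm achieves exact recovery w.h.p., uniformly over $g\in\mathcal G(B,\mu)$.*

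For $K=o(\sqrt N)$, the model in (a) is within $o(1)$ of ours in total variation. At $\lambda=1+\varepsilon$, TLR then determines $c_S$ exactly, while for growing $K$ polynomials of degree $K^{\Omega(1)}$ do asymptotically no better than predicting zero. This is evidence of computational hardness, and not a lower bound against all efficient algorithms. The proof is in Section E.

## 4 Evaluation

We evaluate the hypotheses and the threshold on standard kernel families. No simulations are reported.

**Blur kernels.** Every fixed nonzero finite impulse response satisfies (4) for large $N$. One may take $B=\|g\|_1^2/\|g\|_2^2$, and $\mu<1$ follows from strictness in the Cauchy–Schwarz inequality. An ideal low-pass filter retaining any fixed positive fraction of the frequencies also qualifies. Theorem 1(a) covers these kernels even when no inverse filter exists.

**The noise–conditioning phase.** The QuIR experiments use independent uniform phases and log-uniform magnitudes of dynamic range $\kappa$. For fixed $\kappa$, such kernels satisfy (4) w.h.p. with $B=O(1+\log\kappa)$ and $\mu=O(\sqrt{\log N/N})$, by Hoeffding's inequality. Fix the noise level from the expected signal power. Under (5) and $KL=o(N)$, both parts of Theorem 1 then apply. The optimal boundary for exact recovery in the SNR–$\kappa$ plane is therefore asymptotically the line

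$$\mathrm{SNR}_{\mathrm{dB}}=5\log_{10}\frac K{NL}.$$

For QuIR's main grid, $(N,L,K)=(256,16,3)$, this is $-15.7$ dB. The value is an asymptotic reference, and finite-size corrections may be substantial at these dimensions.

## 5 Discussion and Conclusion

The noise that JSBD can tolerate is governed by the single number $\mathrm{SNR}\sqrt{NL/K}$, whose critical value is one. Within $\mathcal G(B,\mu)$, sensitivity of support recovery to conditioning belongs to particular methods and not to the problem. Estimating structure before the operator also has a provable advantage, since the support remains recoverable after the kernel has ceased to be.

The results are asymptotic and assume a uniform support, Gaussian coefficients and white Gaussian noise. The threshold is a worst-case statement, so prior knowledge of the kernel can lower it. We have not determined the sharp constant when $L$ is of order $\log N$ or smaller. The algorithm matching the low-degree barrier is proved only for $K=o(N^{1/12})$ and $L\le N$.

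## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Support Geometry and Coefficient Concentration

### A.1 Notation and standard tools

We argue along an arbitrary sequence of parameters and kernels, which gives the stated uniformity. Constants $c,C>0$ may depend on $\varepsilon,B,\mu$. Unmarked norms are Euclidean or operator norms. Put $d=\min\{N,M\}$, so that (5) gives

$$K\log N=o(d).$$

Let $u=\gamma/\|\gamma\|$, $u_t[k]=\omega^{kt}u[k]$ and $\nu(t)=u_0^Hu_t$. Condition (4) gives

$$\sum_tu_tu_t^H=N\operatorname{diag}(|u|^2)\preceq BI,\qquad \sum_t|\nu(t)|^2\le B,\qquad |\nu(t)|\le\mu\quad(t\ne0). \tag{12}$$

Any $j$ given positions lie in $S$ with probability at most $(K/N)^j$. The entries of each $\widehat x_k$ are independent $\mathcal{CN}(0,K)$, so w.h.p.

$$\max_k\big|\|\widehat x_k\|^2/M-1\big|=o(1). \tag{13}$$

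If $y\sim\mathcal{CN}(0,\Gamma)$, $H\succeq0$ and $\|H^{1/2}\Gamma H^{1/2}\|\le1-c$, then

$$\mathbb E\exp(y^HHy)=\det(I-H\Gamma)^{-1}\le\exp(\operatorname{tr}(H\Gamma)/c). \tag{14}$$

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use two published results.

*Matrix Laplace bound* (Tropp, 2012). For independent Hermitian matrices $G_i$ and $t>0$,

$$\Pr\Big\{\lambda_{\max}\Big(\sum_iG_i\Big)\ge x\Big\}\le e^{-tx}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{tG_i}\Big). \tag{15}$$

In particular, if $L/\log N\to\infty$, an average of $L$ independent Hermitian $N\times N$ matrices of bounded norm is w.h.p. within $o(1)$ of its mean.

*Reverse hypercontractivity* (Borell, 1982). Let $\mathsf T_\rho\Phi(w)=\mathbb E_{w'}\Phi(\rho w+\sqrt{1-\rho^2}\,w')$, where $w,w'$ are independent standard Gaussian vectors. If $\Phi>0$, $b'<b<1$ and $\rho^2\le(1-b)/(1-b')$, then $\|\mathsf T_\rho\Phi\|_{b'}\ge\|\Phi\|_b$.

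Take $b=-b'=(1-\rho^2)/(1+\rho^2)$ and suppose $\mathbb E\Phi=1$. Hölder's inequality gives $1\le\mathbb E\Phi^b\,(\mathbb E\Phi^2)^{1-b}$. Hence

$$\mathbb E(\mathsf T_\rho\Phi)^{-b}\le(\mathbb E\Phi^b)^{-1}\le\mathbb E\Phi^2. \tag{16}$$

### A.2 Signal strength of a candidate support

For a $K$-set $T$, put $a_{S,T}[t]=|T\cap(S+t)|/K$ and

$$\Sigma_T=\frac1K\sum_{n\in T,\,m\in S}u_{n-m}u_{n-m}^H=\sum_ta_{S,T}[t]\,u_tu_t^H.$$

**Lemma 1.** *W.h.p. over $S$, the following bounds hold uniformly in $T$, where $\mathrm{ov}=\mathrm{ov}(S,T)$ and $\tau$ attains the maximum in (3):*

$$\|\Sigma_T\|\le1-(1-\mu)(1-\mathrm{ov})+o(1), \tag{17}$$

$$\Sigma_T\preceq\tfrac12(I+u_\tau u_\tau^H)+\big(B(1-\mathrm{ov})+o(1)\big)I. \tag{18}$$

*Proof.* We have $a_{S,T}[t]\le a_{S,S}[t-\tau]+1-\mathrm{ov}$. By (12) and modulation, it suffices to prove (18) for $T=S$ and $\tau=0$. Passing to subsequences, we may assume that $K\to\infty$ or that $K$ is fixed.

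*Growing $K$.* Fix $\alpha>0$. If $a_{S,S}[t]\ge\alpha$ for some $t\ne0$, then $S$ contains $j=\lceil\alpha K/3\rceil$ disjoint pairs with difference $t$. This has probability at most

$$N\binom Nj(K/N)^{2j}\le N\big(3eK/(\alpha N)\big)^j\to0,$$

as one sees by treating $K\le\sqrt N$ and $K>\sqrt N$ separately. Thus w.h.p.

$$\max_{t\ne0}a_{S,S}[t]\le\alpha\quad\text{for some }\alpha=\alpha_N\to0. \tag{19}$$

Then $\Sigma_S\preceq u_0u_0^H+B\alpha I$, which gives (18).

The sets $T\cap(S+t)$ have pairwise intersections of size at most $\alpha K$. So any $j$ of the weights $a_{S,T}[t]$ sum to at most $1+j^2\alpha$. Taking $j=\lceil2\alpha^{-1/3}\rceil$ shows that $\mathcal H=\{t:a_{S,T}[t]>\alpha^{1/3}\}$ has fewer than $j$ elements and total weight at most $1+o(1)$.

Shifts outside $\mathcal H$ contribute norm at most $B\alpha^{1/3}$ to $\Sigma_T$. The remaining part has the same nonzero eigenvalues as the matrix $(\nu(t'-t)a_{S,T}[t'])_{t,t'\in\mathcal H}$. Its absolute row sums are at most $\mathrm{ov}+\mu(1-\mathrm{ov})+o(1)$. This proves (17).

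*Fixed $K$.* The symmetric set $\mathcal D=\{t:|\nu(t)|\ge1/\log N\}$ contains zero and has at most $B\log^2N$ elements. A nontrivial combination $m_1-m_2-m_3+m_4$ of support locations takes each value with probability $O(1/N)$. So w.h.p. no such combination lies in $\mathcal D+\mathcal D$.

The nonzero differences of $S$ are then distinct, and the vectors $u_t$, $t\in S-S$, have Gram matrix $I+o(1)$. Their weights in $\Sigma_S$ are $1$ at $t=0$ and $1/K\le1/2$ elsewhere. This gives (18).

For (17), consider a row of the Gram matrix of $(u_{n-m})_{n\in T,m\in S}$. For each $n'\in T$, at most one entry $(n',m')$ has modulus at least $1/\log N$. Of these at most $K$ entries, at most $K\,\mathrm{ov}$ have the same shift as the row, and the others have modulus at most $\mu$. The row-sum bound gives (17). ∎

Define the matched-filter profile $e[n]=\sum_{m\in S}|\nu(n-m)|^2$. It is at least one on $S$. Call $n\notin S$ a *ghost* if $\sqrt{e[n]}>(1+\mu)/2$.

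**Lemma 2.** *The expected number of ghosts is at most $CK^2/N$. If $g\in\mathcal G(B,\mu_N)$ with $\mu_N^2\log N\to0$, then w.h.p. there are none.*

*Proof.* For $n\notin S$,

$$e[n]^2-\mu^2e[n]\le\sum_{m\ne m'\in S}|\nu(n-m)|^2|\nu(n-m')|^2.$$

The left side is at least $c$ at a ghost. The right side, summed over $n$, has mean at most $B^2K^2/N$.

For the second claim, we may take $\mu_N>0$. The inclusion bound $(K/N)^j$ gives

$$\mathbb E\exp\Big(\mu_N^{-2}\sum_{m\in S\setminus\{n\}}|\nu(n-m)|^2\Big)\le\exp\big(2BK/(N\mu_N^2)\big).$$

So $n$ is a ghost with probability at most $\exp(-(1/4-o(1))/\mu_N^2)=o(1/N)$. ∎

### A.3 Uniform control of the coefficients

Define

$$y(X,V)[k]=M^{-1/2}u[k]\,\widehat v_k^H\widehat x_k,\qquad A_T(X)[k,(n,\ell)]=M^{-1/2}u[k]\,\omega^{kn}\widehat x_k[\ell]\quad(n\in T).$$

If $V$ is supported on $T$ and viewed as a vector in $\mathbb C^M$, then $y(X,V)=A_T(X)\overline V$. Direct calculation gives $\mathbb E_XA_TA_T^H=\Sigma_T$. For any $X$ and $\varphi\in\mathbb C^N$, Parseval's identity gives

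$$\|A_T^H\varphi\|^2\le\frac BM\sum_k|\varphi[k]|^2\|\widehat x_k\|^2,\qquad \|y(X,V)\|^2\le2B\|X\|_F^2\quad\text{for flat }V. \tag{20}$$

**Lemma 3.** *W.h.p. over $X$, for every $T$ there is a flat matrix $X_T$ with the following properties, uniformly in $T$. Under $\pi_T$, the Gaussian vector $y_T=y(X_T,V)$ has covariance of trace at most $2K$ and within $o(1)$ of $\Sigma_T$ in operator norm. For every flat $V$, $\|y(X,V)-y_T\|^2=o(d)$.*

*Proof.* Fix $T$ and a constant $b$. Split $\widehat X=\widehat X'+\widehat X''$, where $\widehat X'$ keeps the entries of squared modulus at most $bK$. Split $A_T=A'+A''$ accordingly. By (20), $A'A'^H$ is an average of $L$ independent matrices of norm at most $Bb$. It is therefore within $o(1)$ of its mean w.h.p.

We have $\mathbb E\|\widehat x_k''\|^2=(b+1)e^{-b}M$. By Bernstein's inequality, w.h.p. no row exceeds twice this value. Now (13), (20) and Cauchy–Schwarz show that $A_TA_T^H-A'A'^H$ has norm at most $C\sqrt{(b+1)e^{-b}}$ w.h.p., and that its mean obeys the same bound. Letting $b\to\infty$ shows that $\|A_TA_T^H-\Sigma_T\|\to0$ in probability, at a rate independent of $S$ and $T$.

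Hence, for some $\eta_N\to0$, each set

$$\mathcal X_T=\{X\text{ flat and supported on }S:\ \|A_TA_T^H-\Sigma_T\|\le\eta_N\}$$

has $\pi_S$-measure at least $1/2$. Gaussian isoperimetry gives $\Pr\{\operatorname{dist}(X,\mathcal X_T)^2>2K\log N\}\le N^{-2K}$. Take a union bound over $T$, and let $X_T$ be a nearest point of $\mathcal X_T$. Flatness gives the trace bound. The second inequality in (20), applied to $X-X_T$, gives an error of at most $4BK\log N=o(d)$. ∎

## B Recovery Above the Threshold

We prove Theorem 1(a). After the channels are split, (5) still holds and $\lambda\ge1+\varepsilon/2$. In particular,

$$\beta\sqrt{NM}=(1+\delta)/\lambda\le1-c. \tag{21}$$

Fix $S$ and the retained coefficients $X$ satisfying (13) and the conclusions of Lemmas 1 and 3. Write $y=y(X,V)$.

### B.1 The normalizing constant is exponentially large

**Lemma 4.** *There is $c_0>0$ such that $\Xi\ge e^{c_0d}$ w.h.p.*

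*Proof.* For $h\in\mathbb C^N$, let $\mathsf s=\mathsf s(h,V)$ be the array with rows $\sqrt\beta\,h[k]\widehat v_k$. Then

$$\mathcal L(V)=\mathbb E_{h\sim\mathcal{CN}(0,I)}\exp\big(2\Re\langle\mathsf s,r\rangle-\|\mathsf s\|_F^2\big),\qquad \langle\mathsf s,r\rangle=\sqrt{1+\delta}\,h^Hy+\langle\mathsf s,w\rangle.$$

Keep only the term $T=S$ in $\Xi$, and let $\pi$ be the standard Gaussian law of $(h,V)$. Put $a^2=\xi d$ for a small constant $\xi$. Let $\pi'$ be the translate of $\pi$ by $(au,aX/\sqrt M)$. In this proof the constants $C$ do not depend on $\xi$, and $N$ is large in terms of $\xi$.

*Gain from the translation.* Under $\pi'$, the variable $h^Hy$ has mean $(1+o(1))a^2$ and variance $O(a^2+K)$, by (13) and (20). Also $\log(d\pi/d\pi')=-(2+o(1))a^2$ w.h.p. Since $2\sqrt{1+\delta}-2>\delta/2$, w.h.p.

$$\log\frac{d\pi}{d\pi'}+2\sqrt{1+\delta}\,\Re\,h^Hy\ge\delta\xi d/2. \tag{22}$$

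*Overlap of two trial signals.* Let $F[k,(n,\ell)]=\omega^{kn}\widehat v_k[\ell]$ for $n\in S$, and put $J=\beta\operatorname{diag}(h)F$. Then

$$\langle\mathsf s(h',V'),\mathsf s(h,V)\rangle=h'^HJ\overline{V'}.$$

Under $\pi'$, w.h.p. $\max_k\|\widehat v_k\|\le(1+2\sqrt\xi)\sqrt M$. On this event $V$ is flat, $\|F\|\le(1+2\sqrt\xi)\sqrt{NM}$, and the rows of $F$ satisfy $\|F_k\|^2\le2KM$.

Condition on such a $V$ and write $h=au+h^0$. For $t=\xi/(2KM)$,

$$\log\mathbb E\exp\big(t|h^0[k]|^2F_k^HF_k\big)\preceq\frac t{1-\xi}F_k^HF_k.$$

Apply (15) on the span of the rows, which has dimension at most $N$. With probability at least $1-1/N$,

$$\|\operatorname{diag}(h^0)F\|^2\le\frac{\|F\|^2}{1-\xi}+\frac{4KM\log N}\xi.$$

The last term is $o(NM)$, and $\|au\|_\infty\le\sqrt{B\xi}$. Hence $\|J\|\le\beta\sqrt{NM}(1+C\sqrt\xi)$. By (21), there is $\rho\in(0,1)$, independent of small $\xi$, such that w.h.p.

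$$\|J\|\le\rho^4. \tag{23}$$

Let $p=au$ and $q=a\overline X/\sqrt M$ be the means of $h$ and $\overline V$. The variables $\chi_k=\widehat x_k^H\widehat v_k/\sqrt M$ are independent of $h$ and satisfy $\mathbb E|\chi_k|^2\le C(a^2+K)\le Ca^2$. We have

$$(Jq)[k]=\beta a\,h[k]\chi_k,\qquad J^Hp=\beta a\,F^H(\overline h\odot u),\qquad \|F^H\varphi\|^2\le N\sum_k|\varphi[k]|^2\|\widehat v_k\|^2.$$

Splitting $h=au+h^0$ gives

$$\begin{aligned}\mathbb E\|Jq\|^2&\le C\beta^2a^4N,&\quad \mathbb E\|J^Hp\|^2&\le C\beta^2a^2(a^2+K)M,\\ \mathbb E|p^HJq|&\le C\beta a^4,&\quad \mathbb E\|J\|_F^2&\le C\beta^2NMK.\end{aligned}$$

By (21), each is at most $C\xi^2d$. Markov's inequality gives, with probability at least $0.9$,

$$\|Jq\|^2+\|J^Hp\|^2+|p^HJq|+\|J\|_F^2\le C\xi^2d. \tag{24}$$

Let $\mathcal A$ be the event that $V$ is flat and (22)–(24) hold. It does not depend on $w$, and $\pi'(\mathcal A)\ge1/2$.

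*Loss from the noise.* Define

$$\Phi_t(w)=\mathbb E_{\pi'}\big[\exp(2t\Re\langle\mathsf s,w\rangle-t^2\|\mathsf s\|_F^2)\,\big|\,\mathcal A\big].$$

Then $\mathbb E\Phi_t=1$ and $\Phi_1=\mathsf T_\rho\Phi_{1/\rho}$. By (22), $\Xi\ge\frac12e^{\delta\xi d/2}\Phi_1(w)$.

Put $J'=\rho^{-2}J$. Expanding the square and dropping the conditioning on one copy gives

$$\mathbb E\Phi_{1/\rho}^2\le2\sup_{(h,V)\in\mathcal A}\mathbb E_{(h',V')\sim\pi'}\exp\big(2\Re\,h'^HJ'\overline{V'}\big).$$

With $v=J'^H(p+J'q)$, the Gaussian integral on the right equals

$$\det(I-J'^HJ')^{-1}\exp\big(2\Re\,p^HJ'q+\|J'q\|^2+v^H(I-J'^HJ')^{-1}v\big).$$

By (23) and (24), $\mathbb E\Phi_{1/\rho}^2\le e^{C\xi^2d}$. Now (16) and Markov's inequality give

$$\Pr\{\Phi_1\le e^{-\delta\xi d/4}\}\le\exp(C\xi^2d-b\delta\xi d/4),$$

where $b>0$ depends only on $\rho$. This tends to zero for a sufficiently small fixed $\xi$. Take $c_0=\delta\xi/5$. ∎

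### B.2 The sample yields a matched filter

Let $H_n=\sum_{m\in S}u_{n-m}u_{n-m}^H$ and $|f|_n=(f^HH_nf)^{1/2}$. Then $\|H_n\|\le B$, $\operatorname{tr}H_n=K$ and $|u_\tau|_n^2=e[n-\tau]$.

**Lemma 5.** *W.h.p. there are $A>0$ and $\tau\in\mathbb Z_N$ such that the filter in (10) satisfies*

$$\max_n\Big|\frac{|f|_n}A-\sqrt{e[n-\tau]}\Big|\le\frac{1-\mu}8,\qquad \|f\|^2\le CA^2\Big(1+\frac N{\theta^2}\Big).$$

*Proof.* For fixed $V$, the variables $\widehat v_k^Hr_k$ are independent $\mathcal{CN}(\theta y[k],\|\widehat v_k\|^2)$. Completing the square in (7) gives, for every nonnegative function $\varphi$,

$$\mathbb E_w[\mathcal L(V)\varphi(f)]=e^{(1+\delta)\|y\|^2}\,\mathbb E_\zeta\,\varphi(\theta y+\zeta).$$

Here $\zeta$ has independent centered complex Gaussian entries of variance $\|\widehat v_k\|^2/(1+\beta\|\widehat v_k\|^2)$. For flat $V$, these variances are at most $\varsigma^2=\min\{2M,\theta^2\}$.

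By Lemma 4, an event $\mathcal B$ concerning the sampled pair $(V,f)$ has probability at most $o(1)+e^{-c_0d}\sum_TI_T(\mathcal B)$, where

$$I_T(\mathcal B)=\int_{\text{flat}}e^{(1+\delta)\|y\|^2}\,\Pr\nolimits_\zeta\{(V,\theta y+\zeta)\in\mathcal B\}\,d\pi_T(V).$$

There are $e^{o(d)}$ supports. So $\mathcal B$ has vanishing probability if $I_T(\mathcal B)\le e^{c_0d/2}$ for all $T$.

Put $\eta=(1-\mu)/(32\sqrt B)$ and $\eta_1=\eta^2/(20B)$. By (8), $\delta\le(1-\mu)\eta_1/4$. We exclude three events.

*Small correlation.* The event $\|y\|^2\le c_0d/4$ has $I_T\le e^{c_0d/2}$. From now on we restrict to its complement. There Lemma 3 gives $\|y-y_T\|=o(\|y\|)$.

*Wrong direction.* Suppose $\|(I-u_\tau u_\tau^H)y\|>2\eta\|y\|$ for every $\tau$. For large $N$, the same holds for $y_T$ with $\eta$ in place of $2\eta$. The weight in $I_T$ is at most $e^{(1+2\delta)\|y_T\|^2}$.

If $\mathrm{ov}(S,T)\le1-\eta_1$, then (17) bounds the covariance norm of $y_T$ by $1-4\delta+o(1)$. So (14) gives $I_T\le e^{CK}$.

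Otherwise, take $\tau$ from (18) and put $\Pi=u_\tau u_\tau^H$. Bound the indicator of the event by $\exp(\frac14\|(I-\Pi)y_T\|^2-\frac14\eta^2\|y_T\|^2)$. Then $I_T\le\mathbb E\exp(y_T^HHy_T)$, where

$$H=(1+2\delta-\eta^2/4)I+\tfrac14(I-\Pi),\qquad \operatorname{Cov}(y_T)\preceq\Pi+\tfrac12(I-\Pi)+(\eta^2/20+o(1))I.$$

The two right-hand sides commute. Up to $o(1)$, their product is $(1+2\delta-\eta^2/4)(1+\eta^2/20)<1$ on the range of $\Pi$, and at most $\frac54\cdot\frac{11}{20}<1$ on its complement. Again (14) gives $I_T\le e^{CK}$.

*Large filter noise.* If $0\preceq H\preceq bI$, then (14) gives

$$\Pr\{\zeta^HH\zeta>2\varsigma^2(\operatorname{tr}H+bx)\}\le e^{-x}.$$

Apply this to $I$ and to every $H_n$, with $x=3\delta\|y\|^2$. We have $\|y\|^2\ge c_0d/4\gg K\log N$ and $\varsigma^2N/d\le2N+\theta^2$. So, except with probability $e^{-2\delta\|y\|^2}$,

$$\|\zeta\|^2\le C(N+\theta^2)\|y\|^2,\qquad \max_n|\zeta|_n^2\le8B\delta\theta^2\|y\|^2\le\eta^2\theta^2\|y\|^2.$$

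The event that $\zeta=f-\theta y$ violates these bounds therefore has $I_T\le\mathbb Ee^{(1-\delta/2)\|y_T\|^2}\le e^{CK}$, by (14) and (17).

Outside the three events, put $A=\theta\|y\|$. For some $\tau$, the vector $y/\|y\|$ is within $3\eta$ of a unit-modulus multiple of $u_\tau$. Hence $|f|_n/A$ differs from $|u_\tau|_n$ by at most $3\sqrt B\eta+\eta\le(1-\mu)/8$. The bound on $\|f\|$ follows from the bound on $\|\zeta\|$. ∎

### B.3 Row-energy readout

The held-out coefficients and noise are independent of $f$ given $S$. So $\widehat e[n]$ is the squared norm of a vector of $L'\asymp L$ independent complex Gaussians of variance

$$\sigma_n^2=\|f\|^2+(\theta^2/M)|f|_n^2.$$

By Lemma 5 and $\theta^2\ge\sqrt{NM}$,

$$\frac{\theta^2A^2}{M\|f\|^2}\ge c\min\Big\{\frac{\theta^2}M,\frac{\theta^4}{NM}\Big\}\ge c\sqrt{d/M}.$$

Suppose $n-\tau\in S$, while $n'-\tau$ is neither in $S$ nor a ghost. Lemma 5 gives $|f|_{n'}\le A$ and $|f|_n-|f|_{n'}\ge(1-\mu)A/4$. Therefore $\sigma_n^2/\sigma_{n'}^2\ge1+c\sqrt{d/M}$.

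W.h.p. all ratios $\widehat e[n]/(L'\sigma_n^2)$ equal $1+O(\sqrt{\log N/L})=1+o(\sqrt{d/M})$. So every such $n$ outranks every such $n'$. It follows that $|\widehat S\setminus(S+\tau)|$ is at most the number of ghosts. Since $K^2/N=o(K)$, Lemma 2 proves all assertions of Theorem 1(a). ∎

## C Impossibility Results

In this section, $\mathbb P$ is the joint law of the unknowns under consideration and the data. Under $\mathbb Q$, the unknowns have the same law and $Y$ is independent pure noise. For a uniform phase $\phi$ and $z\in\mathbb C$, we use $\mathbb E\exp(2\Re(e^{i\phi}z))\le e^{|z|^2}$.

### C.1 Proof of Theorem 1(b)

Condition $X$ on (13), which changes $\mathbb P$ by $o(1)$ in total variation. Let $(\gamma',V)$ be an independent copy of $(\gamma,X)$ given $S$. For the law of $(S,Y)$,

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\mathbb E\exp\Big(2\Re\sum_k\gamma_k\overline{\gamma'_k}\,\widehat v_k^H\widehat x_k\Big)\le\mathbb E\exp\Big(\sum_k|\gamma_k\gamma'_k|^2|\widehat v_k^H\widehat x_k|^2\Big).$$

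Put $q_k=\lambda^2|\widehat v_k^H\widehat x_k|^2/(NM)$. For an all-pass kernel, the last exponent is $\sum_kq_k$. For i.i.d. magnitudes, it is $\sum_kb_kq_k$ with independent bounded $b_k$ of mean one. In that case $q_k\le4M/N\to0$, so averaging over the $b_k$ gives at most $\exp((1+o(1))\sum_kq_k)$.

By (13) and Parseval's identity, the quadratic form $V\mapsto\sum_kq_k$ has norm at most $(1+o(1))\lambda^2\le1-c$ and trace at most $2K$. Dropping the conditioning on $V$ costs a factor of at most two. So (14) bounds the second moment by $e^{CK}$.

Fix $\eta>0$ and put $j=\lceil1+\eta K\rceil$. Under $\mathbb Q$, the estimate is independent of $S$, and

$$\mathbb Q\{\mathrm{ov}\ge1/K+\eta\}\le N\binom Kj(K/N)^j\le4^K(K/N)^{\eta K}.$$

By Cauchy–Schwarz, the probability under $\mathbb P$ is at most $(4e^C(K/N)^\eta)^{K/2}\to0$. ∎

### C.2 Proofs of Propositions 1 and 2

We use the standard inequality

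$$\mathbb P(\mathcal B)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal B))}. \tag{25}$$

*Proposition 1.* For the law of $(g,X,Y)$, the divergence is $\theta^2=NL\cdot\mathrm{SNR}=o(N)$. Under $\mathbb Q$, the estimate is independent of the phases. Since $\|u\|_\infty^2\le B/N$, Hoeffding's inequality bounds the probability of normalized correlation at least $\eta$ with some shift by $4Ne^{-\eta^2N/(4B)}$. Apply (25). ∎

*Proposition 2(a).* Consider the law of $(X,Y)$. Given $X$, the rows $r_k$ are independent. The divergence of each row is at most the logarithm of its second moment, and hence at most $|\gamma_k|^4\|\widehat x_k\|^4$. Averaging and summing gives $\mathrm{KL}\le\lambda^2K(L+1)=o(K\log N)$. Under $\mathbb Q$, exact recovery has probability at most $N(K/N)^K\le N^{-K/8}$. Apply (25). ∎

*Proposition 2(b).* Given $S$, the observations are Gaussian. Their covariance depends on $S$ only through the sums $\sum_{m\in S}\omega^{-rm}$ with $r\not\equiv2\pmod4$.

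Suppose $S$ meets a coset of $\{0,N/4,N/2,3N/4\}$ in exactly a pair $\{m,m+N/2\}$. Replacing this pair by the other pair in the coset preserves those sums. The number $J$ of such cosets has $\mathbb EJ\sim K^2/(2N)$ and $\mathbb EJ(J-1)\sim(\mathbb EJ)^2$. So w.h.p. $J\to\infty$ and $J=o(K)$.

The resulting $2^J$ supports are equally likely and give the same law of $Y$. Each shares at least $K-2J$ points with $S$. The proof of (19) uses only $1\ll K\ll N$, so w.h.p. none of them is a nontrivial shift of $S$. The success probability is thus at most $\mathbb E2^{-J}+o(1)\to0$. ∎

## D The Singular-Value Search

Here $K$ is fixed, and constants may depend on it. Write $U_T=\theta A_T+Z$, where $Z[k,(n,\ell)]=\omega^{kn}w_k[\ell]$. The estimates below hold for each $T$, with rates independent of $T$.

### D.1 The noise edge

**Lemma 6.** *W.h.p. $\|Z\|\le\sqrt N+\sqrt M+o(\sqrt d)$.*

*Proof.* Let $G$ be a standard complex Gaussian $N'\times L$ matrix, where $N'=\lceil N/K\rceil$. With cyclic indices,

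$$\operatorname{tr}(ZZ^H)^p=\sum_{k_i,\ell_i}\sum_{n_i\in T}\prod_{i=1}^p\omega^{(k_i-k_{i+1})n_i}w_{k_i}[\ell_i]\,\overline{w_{k_{i+1}}[\ell_i]}.$$

A Wick pairing merges the $k_i$ into $a$ classes and the $\ell_i$ into $b$ classes. It contributes $N'^aL^b$ to $\mathbb E\operatorname{tr}(GG^H)^p$.

For $Z$, the sum over frequencies equals $N^a$ if $(n_i)$ is a circulation modulo $N$ on the connected graph with $a$ vertices and edges $k_i\to k_{i+1}$. It vanishes otherwise. A circulation is determined by its values off a spanning tree, so at most $K^{p-a+1}$ circulations take values in $T$. Hence

$$\mathbb E\operatorname{tr}(ZZ^H)^p\le K^{p+1}\,\mathbb E\operatorname{tr}(GG^H)^p.$$

Householder reduction turns $G$ into a bidiagonal matrix with at most $2N'$ nonzero entries (Dumitriu and Edelman, 2002). These are norms of standard Gaussian vectors, of dimension at most $N'$ on one diagonal and at most $L$ on the other. Thus $\mathbb E\|G\|\le m:=\sqrt{N'}+\sqrt L+C\sqrt{\log N}$.

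Gaussian concentration and the inequality $x^{2p}\le m^{2p}e^{2p(x-m)/m}$ give $\mathbb E\|G\|^{2p}\le m^{2p}e^{p^2/m^2}$. Taking $p=\lceil m\sqrt{\log N}\rceil$ yields

$$\mathbb E\|Z\|\le\sqrt K\,m\,(KN)^{1/(2p)}e^{p/(2m^2)}\le\sqrt N+\sqrt M+C\sqrt{\log N}.$$

Finally, $\|Z\|$ is $\sqrt K$-Lipschitz in $w$, so it concentrates. ∎

### D.2 An isotropic resolvent estimate

Put $z(\psi)=(\psi+N)(\psi+M)/\psi$, $P=(z-ZZ^H)^{-1}$ and $Q=(z-Z^HZ)^{-1}$. For real $\psi>0$, block inversion gives

$$\mathcal R(\psi):=\sqrt\psi\begin{pmatrix}\frac{\psi+M}{\sqrt\psi}I&-Z\\-Z^H&\frac{\psi+N}{\sqrt\psi}I\end{pmatrix}^{-1}=\begin{pmatrix}(\psi+N)P&\sqrt\psi\,PZ\\\sqrt\psi\,Z^HP&(\psi+M)Q\end{pmatrix}.$$

**Lemma 7.** *If $\psi\ge(1+c)\sqrt{NM}$, then $\mathcal R(\psi)\succ0$ w.h.p. Moreover, $a^H\mathcal R(\psi)b-a^Hb\to0$ in probability for deterministic unit vectors $a,b$.*

*Proof.* We have $z(\psi)-(\sqrt N+\sqrt M)^2=(\sqrt\psi-\sqrt{NM/\psi})^2$. By Lemma 6, the event $\mathcal E=\{\|Z\|^2\le z(\psi)-c'\psi\}$ holds w.h.p. for some $c'>0$. This gives positivity.

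*Symmetries.* The law of $Z$ is invariant under three operations: multiplying rows by phases, rotating the channel index unitarily, and cyclically shifting the rows while multiplying column $(n,\ell)$ by $\omega^n$. So for any function $\varphi$, the matrix $\mathbb E\varphi(ZZ^H)$ is scalar, and $\mathbb E\varphi(Z^HZ)$ is diagonal with entries depending only on $n$.

*A priori bounds.* Put $\psi'=\psi e^{i\phi}$ and $z=z(\psi')$. For fixed $\phi\in(0,1)$, we have $\Im z\ge c\psi$, with constants now allowed to depend on $\phi$. For $\phi=0$, we restrict all expectations to the invariant event $\mathcal E$. In both cases $c(\psi+N+M)\le|z|\le2(\psi+N+M)\le C\psi^2/d$, and

$$\|P\|,\|Q\|\le C/\psi,\qquad \|PZ\|^2\le C|z|/\psi^2\le C/d,\qquad \|PZ\|_F\le C. \tag{26}$$

All but $d$ eigenvalues of $P$ and of $Q$ equal $1/z$. Using the symmetries and $NM\le\psi^2$, we obtain for unit vectors $a,b$

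$$\mathbb E\|Pa\|^2=\frac{\mathbb E\|P\|_F^2}N\le\frac C{(\psi+N)^2},\qquad \mathbb E\|Qb\|^2\le\frac{\mathbb E\|Q\|_F^2}L\le\frac C{(\psi+M)^2}. \tag{27}$$

The symmetries also give

$$\psi\,\mathbb E|a^HPZb|^2\le\frac{C\psi\,\mathbb E\|PZ\|_F^2}{NL}\le\frac{Cd|z|}{\psi NM}\le\frac Cd.$$

At $\phi=0$, this settles the off-diagonal blocks.

*Diagonal blocks for $\phi>0$.* Write $\mathbb EP=pI$ and $\mathbb EQ=\operatorname{diag}(q_n)\otimes I_L$. Let $q$ be the average of the $q_n$. With $Z'$ an independent copy of $Z$, Gaussian integration by parts gives

$$z\,\mathbb E\big[(I-\mathbb E_{Z'}[Z'QZ'^H])P\big]=I,\qquad z\,\mathbb E\big[(I-\mathbb E_{Z'}[Z'^HPZ'])Q\big]=I.$$

The first inner expectation is diagonal and has mean $MqI$. The second is a $K\times K$ matrix tensored with $I_L$ and has mean $NpI$. Their entries have the form $\operatorname{tr}(DQ)$ or $\operatorname{tr}(DP)$ with deterministic $\|D\|\le K$. By (26) and $ZQ=PZ$, these entries are $(C/\psi)$-Lipschitz in $w$. Taking diagonal entries and using the Poincaré inequality yields

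$$zp(1-Mq)=1+O(1/d),\qquad zq_n(1-Np)=1+O(1/d).$$

In particular, $q_n=(1+o(1))q$. Since $ZZ^H$ and $Z^HZ$ have the same nonzero eigenvalues, we also have $N(zp-1)=M(zq-1)$.

The resulting equations are symmetric in $(p,N)$ and $(q,M)$, so assume $M\le N$. Eliminating $p$ gives

$$\big(1-(\psi'+M)q\big)\big(1-(NM/\psi'+M)q\big)=O(1/d).$$

Because $q$ is the Stieltjes transform of a probability measure, $\Im(1/q)\ge\Im z$. Also $\Im(NM/\psi')<0$. So the second factor has modulus at least $\max\{c\psi|q|,\,1-2\psi|q|\}$, which is bounded below. Thus $(\psi'+M)q\to1$. The identity $N(zp-1)=M(zq-1)$ then gives $(\psi'+N)p\to1$.

The gradient of $a^HPb$ has norm at most $Cd^{-1/2}(\|Pa\|+\|Pb\|)$. By (27), the variance of $(\psi'+N)a^HPb$ is $O(1/d)$. The same holds for $Q$. This proves the claim for the diagonal blocks at $\psi'$.

*Return to the real axis.* We have $|z(\psi')-z(\psi)|\le2\phi\psi$. On $\mathcal E$ and for small $\phi$, each diagonal block at $\psi'$ is therefore $I+O(\phi)$ times the block at $\psi$, with a constant independent of $\phi$. By (27) at $\phi=0$, their bilinear forms differ by $O(\phi)$ in $L^2(\mathcal E)$. Let $N\to\infty$ and then $\phi\to0$. ∎

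### D.3 Proof of Theorem 2

The Gram matrix of $(x_m)_{m\in S}$ is $L(I+o(1))$ w.h.p. Since

$$A_TA_T^H=\frac1M\sum_{n\in T}\sum_{m,m'\in S}(x_{m'}^Hx_m)\,u_{n-m}u_{n-m'}^H,$$

every $A_T$ has rank at most $K^2$ and squared norm $(1+o(1))\|\Sigma_T\|$. Thus $\|A_S\|^2\ge1-o(1)$. By (17), $\|A_T\|^2\le1-(1-\mu)/K+o(1)$ whenever $T$ is not a shift of $S$.

Condition on such $S$ and $X$. Choose constants

$$\max\{1/(1+\varepsilon),\ 1-(1-\mu)/K\}<b_1<b_2<1,$$

and put $\psi_i=b_i\theta^2$. Let $E$ be the Hermitian dilation of $\theta A_T$. When $\mathcal R=\mathcal R(\psi)\succ0$, the Schur complement gives

$$\|U_T\|^2<z(\psi)\iff\sqrt\psi\,\mathcal R^{-1}-E\succ0\iff\lambda_{\max}(\mathcal R^{1/2}E\mathcal R^{1/2})<\sqrt\psi.$$

By Lemma 7, the compression of $\mathcal R$ to the bounded-dimensional range of $E$ is $I+o(1)$ w.h.p. So the last eigenvalue is $(1+o(1))\theta\|A_T\|$.

It follows that $\|U_S\|\ge\sqrt{z(\psi_2)}$ w.h.p., while each wrong candidate has median norm at most $\sqrt{z(\psi_1)}$. These two levels differ by at least $c\theta^2/\sqrt{z(\psi_2)}\ge c\sqrt d$. Gaussian concentration bounds the probability that any wrong candidate reaches the upper level by $N^Ke^{-cd}\to0$. ∎

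## E The Computational Gap

### E.1 Proof of Theorem 3(a)

We use Theorem 2.2 of Schramm and Wein (2022). Suppose a random real vector is observed in independent standard Gaussian noise, and $x$ is a function of that vector. Let $\mathcal K_j$ be the tensor of joint cumulants of $x$ with $j$ coordinates of the vector. Then every polynomial $F$ of degree at most $D$ satisfies

$$\mathbb E(F-x)^2\ge\mathbb Ex^2-\sum_{j=0}^D\|\mathcal K_j\|_F^2/j!. \tag{28}$$

The bound extends to any $x$ independent of the noise. Indeed, conditioning $x$ on the vector changes neither $\mathbb E[Fx]$ nor the cumulants.

Let $n_1,\dots,n_K$ be the locations, $x_{a\ell}$ their coefficients and $\phi_k$ the kernel phases. The signal entries and the target are

$$\mathsf m_{k\ell}=\sqrt{\frac{\mathrm{SNR}}K}\sum_{a=1}^Ke^{i\phi_k}x_{a\ell}\,\omega^{-kn_a},\qquad c_S[t]=\frac1N\sum_{a\ne a'}\sum_{r\in\mathbb Z_N}\omega^{-rt}\omega^{rn_a}\omega^{-rn_{a'}}.$$

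The coordinates $(\mathsf m,\overline{\mathsf m})$ are a unitary image of $\sqrt2(\Re\mathsf m,\Im\mathsf m)$, so we may use them in (28). By phase symmetry, only cumulants with $p$ plain and $p$ conjugated entries survive. Since $\binom{2p}p\le(2p)!$, it suffices to bound one ordering of these entries.

Expand by multilinearity and apply the Leonov–Shiryaev (1959) formula. It expresses a joint cumulant of products as a sum over the partitions of their factors that connect all the products. Each term is the product of the block cumulants. By independence, a nonzero term has only three kinds of blocks:

- phase factors with a common frequency, half of them conjugated;
- a Gaussian coefficient and its conjugate, with a common channel and source label $a$;
- characters of a single $n_a$, whose exponents sum to zero modulo $N$.

The product of these cumulants has modulus at most $(Cp)^{Cp}$, with $C$ absolute. Group the terms by their partition and the equality pattern of their source labels. There are at most $(Cp)^{Cp}$ groups. A group with $v\ge2$ distinct labels has at most $K^v$ labelings and $L^p$ channel assignments.

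To count frequencies, form a directed bipartite graph on labels and phase blocks. A plain entry is an arc from its label to its block, and a conjugated entry is an arc in the other direction. Every vertex is balanced, so each component has an Euler circuit. Joining consecutive arcs at the blocks gives $p$ edges between labels, each carrying a frequency, without breaking any component. Add an edge carrying $r$ between the two labels of the target.

The resulting graph on $v$ vertices is connected, because the partition connects all the products. The character constraints make its $p+1$ edge values a circulation. So there are at most $N^{p+2-v}$ assignments, and $r$ is determined by the other values.

The tensor of one group thus has at most $L^pN^{p+2-v}$ nonzero entries. Each has modulus at most $(Cp)^{Cp}(\mathrm{SNR}/K)^pK^v/N$. After enlarging $C$, its squared norm is at most

$$(Cp)^{Cp}(\lambda^2/K)^p(K^2/N)^v\le(Cp)^{Cp}(\lambda^2/K)^p(K^2/N)^2.$$

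Sum over the groups by the triangle inequality, and then over $p\le D/2$. Including the term $(\mathbb Ec_S[t])^2$, the sum in (28) is at most $2K^4/N^2$ when $C_0$ is large. Finally, $\mathbb Ec_S[t]^2\ge\mathbb Ec_S[t]\ge K^2/(2N)$. ∎

### E.2 Proof of Theorem 3(b)

*Algorithm.* For $t\ne0$ and unit $v\in\mathbb C^L$, define

$$R_t=\sum_k\omega^{kt}r_kr_k^H,\qquad \operatorname{sc}(t,v)=\|R_tv\|-\|R_t^2\|^{1/2}.$$

Find a maximizing pair $(t^\star,v^\star)$ by singular value decompositions. Output zero together with the $K-1$ lags having the largest $\operatorname{sc}(t,v^\star)$.

*Noise.* Put $b=\theta^2/K$. The hypothesis gives $b\gg\sqrt{NL}\ge\max\{K,L\}$. Bernstein's inequality and a net of the unit sphere give $\|\sum_k\omega^{kt}w_kw_k^H\|\le C\sqrt{NL}$, except with probability $e^{-L}$.

W.h.p. the matrix with rows $\gamma_k\widehat x_k$ has squared norm at most $B\|\gamma\|^2\|X\|^2\le Cb(1+K/L)$. Its rank is at most $L$. So the signal–noise cross terms have norm at most $C\sqrt{b(K+L)}$, except with probability $e^{-L}$. A union bound gives, w.h.p. and uniformly in $t\ne0$,

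$$\frac{R_t}b=\frac1L\sum_{m,m'\in S}\nu(t-m+m')\,x_mx_{m'}^H+o(1) \tag{29}$$

in operator norm. Also $\|x_m\|^2=(1+o(1))L$ and $|x_m^Hx_{m'}|=o(L)$, uniformly over $m\ne m'$.

*Separation.* List zero and the $K(K-1)$ differences $m-m'$ with $m\ne m'$. For two different entries $\Delta,\Delta'$ of this list, $\Delta-\Delta'$ takes each value with probability $O(1/N)$. By (12),

$$\mathbb E\sum_{\Delta,\Delta'}\sum_t|\nu(t-\Delta)|^2|\nu(t-\Delta')|^2\le CK^4/N=o(K^{-8}),$$

where the outer sum runs over pairs of different entries. So w.h.p., for every $t$, all but the largest of the numbers $|\nu(t-\Delta)|$ are $o(K^{-2})$. These smaller coefficients contribute $o(1)$ to (29).

*Scores.* If the largest coefficient belongs to the entry zero, then $R_t/b$ is within $o(1)$ of a scalar multiple of a Hermitian matrix. In that case $\operatorname{sc}(t,v)\le o(b)$ for all $v$. If it belongs to $m-m'$, then $\|R_t^2\|=o(b^2)$ and

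$$\operatorname{sc}(t,v)/b=|\nu(t-m+m')|\,|x_{m'}^Hv|/\sqrt L+o(1).$$

The maximum score is therefore $(1+o(1))b$. It follows that $v^\star$ is within $o(1)$ of $x_{m_0}/\sqrt L$, up to phase, for some $m_0\in S$. For this vector, the normalized score is $1+o(1)$ at the nonzero lags in $S-m_0$ and at most $\mu+o(1)$ elsewhere. The algorithm returns $S-m_0$. ∎
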